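\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eqdist}{\stackrel{(d)}{=}}

\begin{document}

\title{On the branching diffusion formula for spin distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Auffinger and Jagannath that represents the spin distributions of generic $p$-spin models by branching diffusions. For a random measure satisfying the Ghirlanda--Guerra identities, we show directly that reweighting by the cavity fields has the same effect in law as adding the Parisi drift to them. The formula for the spins then follows from the cavity equations. The argument uses neither Ruelle probability cascades nor any approximation of the overlap distribution.
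\end{abstract}

\maketitle

\section{Introduction}

Consider the mixed $p$-spin model, whose Hamiltonian is the centered Gaussian process on $\{-1,1\}^N$ with
\[
\E H_N(\sigma^1)H_N(\sigma^2)=N\xi\Big(\frac1N\sum_{i\le N}\sigma_i^1\sigma_i^2\Big),
\qquad \xi(x)=\sum_{p\ge2}\beta_p^2x^p .
\]
We assume throughout that $\xi(x)<\infty$ for some $x>1$. The model is called generic when the constants and the monomials that occur in $\xi$ span a dense subspace of $C([-1,1])$. In this case every asymptotic Gibbs measure satisfies the Ghirlanda--Guerra identities, and its overlap distribution is the Parisi measure; see \cite{PanGG} and \cite[Section 3.7]{PanBook}.

Panchenko \cite{PanSpin} showed that, under the cavity equations, the law of the spins is determined by that of the overlaps. He described it by means of Ruelle probability cascades and the invariance property of Bolthausen and Sznitman \cite{BS}. Auffinger and Jagannath \cite{AJ} then expressed this law, for an arbitrary overlap distribution, through diffusions that branch along the tree of replicas. From their formula they obtained the multiscale TAP equations of M\'ezard and Virasoro \cite{MV}.

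The proof in \cite{AJ} begins with finitely supported overlap distributions. There the Gibbs measure is replaced by a cascade, the Bolthausen--Sznitman invariance is applied, and the tilted fields are identified by the Cole--Hopf formula and Girsanov's theorem. The general case is a limit. It requires the continuity of the overlap array and of the Parisi PDE in the overlap distribution, and the Stroock--Varadhan convergence theorem.

The purpose of this note is to prove the same theorem directly. We switch on the reweighting and the drift with a common parameter. Two short lemmas show that the resulting laws satisfy the same linear differential equations, and that these equations have only one solution.

\subsection{Main results}

The Ghirlanda--Guerra identities and the cavity equations are recalled in Appendix \ref{app:cavity}. Let $\mu$ be a random probability measure on the unit ball of $L^2([0,1])$ that satisfies the Ghirlanda--Guerra identities. We write $(\sigma^\ell)_{\ell\ge1}$ for i.i.d.\ replicas from $\mu$ and $\langle\cdot\rangle$ for the average over them. Their overlaps are $R_{k\ell}=(\sigma^k,\sigma^\ell)$, and $R^n=(R_{k\ell})_{k,\ell\le n}$. Let $\zeta$ be the law of $R_{12}$ under $\E\mu^{\otimes2}$, and put
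\[
q_*=\max\supp\zeta,\qquad m(t)=\zeta([0,t]),\qquad \kappa=\xi'(1)-\xi'(q_*).
\]
By Panchenko's ultrametricity theorem \cite{PanUlt}, his theorem on the self-overlap, and Talagrand's positivity principle (see \cite[Chapter 2]{PanBook}), almost surely, for all $j,k,\ell$,
\begin{equation}\label{eq:geom}
R_{\ell\ell}=q_*,\qquad 0\le R_{k\ell}\le q_*,\qquad R_{jk}\ge R_{j\ell}\wedge R_{\ell k}.
\end{equation}

Given $\mu$, the \emph{driving process} $B_t(\sigma)$, for $t\in[0,q_*]$ and $\sigma\in\supp\mu$, is centered Gaussian with
\begin{equation}\label{eq:cov}
\operatorname{Cov}\big(B_t(\sigma),B_{t'}(\sigma')\big)=t\wedge t'\wedge(\sigma,\sigma').
\end{equation}
Appendix \ref{app:driving} gives a measurable version. Let $u$ be the weak solution of the Parisi PDE
\begin{equation}\label{eq:pde}
u_t+\frac{\xi''(t)}2\big(u_{xx}+m(t)u_x^2\big)=0,\qquad u(1,x)=\log\cosh x .
\end{equation}
Fix an external field $h\in\R$; for the Hamiltonian above, $h=0$. The \emph{cavity field} $Y$ and the \emph{local field} $X$ start from $h$ and solve
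\begin{align}
dY_t(\sigma)&=\sqrt{\xi''(t)}\,dB_t(\sigma),\notag\\
dX_t(\sigma)&=\xi''(t)m(t)u_x(t,X_t(\sigma))\,dt+dY_t(\sigma).\label{eq:X}
\end{align}
Each site $i\ge1$ receives its own copy $(Y^i,X^i)$, and the copies are independent given $\mu$. For a number of sites $d\ge1$, define the reweighted measure
\[
\mu'(d\sigma)=\frac{\prod_{i\le d}\cosh Y^i_{q_*}(\sigma)}{\big\langle\prod_{i\le d}\cosh Y^i_{q_*}\big\rangle}\,\mu(d\sigma),
\]
and write $\langle\cdot\rangle'$ for the average over replicas from $\mu'$.

For $x\in\R$, let $\pi_x$ be the probability measure on $\{-1,1\}\times\R$ with density proportional to
\[
(s,v)\longmapsto e^{sv}e^{-(v-x)^2/(2\kappa)},
\]
where we set $v=x$ if $\kappa=0$. The mean of $s$ under $\pi_x$ is $\tanh x$. We form two arrays. For the first, draw the replicas from $\mu$ and then, independently over $i$ and $\ell$, draw $(S_i^\ell,V_i^\ell)$ from $\pi_x$ with $x=X^i_{q_*}(\sigma^\ell)$. For the second, draw the replicas from $\mu'$ and then, for $i\le d$, draw $(S_i'^{\,\ell},V_i'^{\,\ell})$ in the same way with $x=Y^i_{q_*}(\sigma^\ell)$.

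Let $\mathscr M^\xi_{inv}$ be the class of laws of exchangeable $\pm1$ arrays for which the Ghirlanda--Guerra identities and the cavity equations both hold. The following is the main theorem of \cite{AJ}.

\begin{thm}\label{thm:main}
Let $\mu$ satisfy the Ghirlanda--Guerra identities, and let $\zeta$ be its overlap distribution.
\begin{enumerate}
\item For every $d\ge1$,
\[
(S_i^\ell,V_i^\ell)_{i\le d,\,\ell\ge1}\eqdist(S_i'^{\,\ell},V_i'^{\,\ell})_{i\le d,\,\ell\ge1}.
\]
In particular, this holds for every asymptotic Gibbs measure of a generic model, with $\zeta$ the Parisi measure.
\item If $\mu$ is the asymptotic Gibbs measure of some $\nu\in\mathscr M^\xi_{inv}$, and $(s_i^\ell)$ has law $\nu$, then
\[
(s_i^\ell)_{i,\ell\ge1}\eqdist(S_i^\ell)_{i,\ell\ge1}.
\]
\end{enumerate}
\end{thm}

We obtain it from an identity for the overlaps and the entire paths of the fields. Denote the $\R^d$-valued paths carried by the replica $\sigma^\ell$ by
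\[
y^\ell=\big(Y^i(\sigma^\ell)\big)_{i\le d},\qquad x^\ell=\big(X^i(\sigma^\ell)\big)_{i\le d}.
\]

\begin{thm}\label{thm:paths}
Let $\mu$ satisfy the Ghirlanda--Guerra identities. For all $d,n\ge1$ and all bounded measurable $F$,
\begin{equation}\label{eq:paths}
\E\big\langle F(R^n,y^1,\dots,y^n)\big\rangle'=\E\big\langle F(R^n,x^1,\dots,x^n)\big\rangle .
\end{equation}
\end{thm}

\begin{rem}
The variable $V_i^\ell$ is called $Y_i^\ell$ in \cite{AJ}. There the reweighting is displayed for one field, while the proof uses independent fields at distinct sites, as we do. The version of part (1) in which all indices $i$ share one field follows from the case $d=1$ of Theorem \ref{thm:paths}. Note also that, by part (1), the laws of the primed arrays are consistent in $d$, so they define an array with infinitely many sites.
\end{rem}

\begin{rem}
Our method is closest to Panchenko's proof of the invariance principle \cite[Theorem 2]{PanUlt}, which differentiates a reweighting repeatedly and applies the Ghirlanda--Guerra identities; see also \cite{PanDel}. The test functions there depend only on overlaps. Lemma \ref{lem:unique} below is a form of his Taylor estimate. The SDE \eqref{eq:X} is that of Auffinger and Chen \cite{AC}. Its Girsanov density appears in \cite{JTphase}, and is used in \cite{AJ} and \cite[Section 2]{AL}. Invariance statements for continuous cascades, and diffusion formulas for one and two replicas, are derived from discrete cascades in \cite[Proposition 4.8]{CM} and \cite[Appendix A]{BM}, respectively. What we add is the identity of Lemma \ref{lem:GG} and the interpolation \eqref{eq:NM}, which together take the place of the cascades.
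\end{rem}

\section{Two lemmas on replicas}

\subsection{Preliminaries}\label{sec:prelim}

Fix $d$, and write $\bE=\E\langle\cdot\rangle$ for the expectation over $\mu$, the fields and the replicas from $\mu$. Let $R$ be the full overlap array, and set
\[
\tau_1=0,\qquad \tau_\ell=\max_{k<\ell}R_{k\ell}\quad(\ell\ge2),\qquad \cG_\ell=\sigma(R,y^1,\dots,y^\ell)\quad(\ell\ge0).
\]
Thus $\tau_\ell$ is the time at which the $\ell$th replica leaves the tree spanned by the earlier ones. Given $R$, the driving paths of the replicas are jointly Gaussian, and three properties can be read from \eqref{eq:cov}.
\begin{itemize}
\item[(a)] The conditional law of $(y^1,\dots,y^n)$ given $R$ depends only on $R^n$.
\item[(b)] Almost surely, $y^k=y^\ell$ on $[0,R_{k\ell}]$.
\item[(c)] Given $\cG_{\ell-1}$, the path $y^\ell$ is known on $[0,\tau_\ell]$, and its driving process continues after $\tau_\ell$ as a standard Brownian motion in $\R^d$.
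\end{itemize}
For (c), note that the increments of $B(\sigma^\ell)$ after $\tau_\ell$ are uncorrelated with $B(\sigma^\ell)$ before $\tau_\ell$ and with $B(\sigma^k)$ for $k<\ell$, because $R_{k\ell}\le\tau_\ell$.

Let $\cC$ be the space of continuous paths $[0,q_*]\to\R^d$ that start at $(h,\dots,h)$. By an \emph{adapted functional} we mean a measurable map $f:\cC\to C([0,q_*])$ such that $f_0=0$ and $f_t(y)$ depends only on the restriction of $y$ to $[0,t]$. We abbreviate $f_t^\ell=f_t(y^\ell)$ and define
\begin{equation}\label{eq:J}
J_\ell(f)=f^\ell_{q_*}-\int f^\ell_{r\vee\tau_\ell}\,\zeta(dr).
\end{equation}
If, given $\cG_{\ell-1}$, the process $f^\ell$ is a semimartingale on $[\tau_\ell,q_*]$, then integration by parts and $m(q_*)=1$ give
\begin{equation}\label{eq:Jint}
J_\ell(f)=\int_{\tau_\ell}^{q_*}m(t)\,df^\ell_t .
\end{equation}

\subsection{The Ghirlanda--Guerra identities along paths}

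The next lemma explains where the factor $m$ in the drift comes from.

\begin{lem}\label{lem:GG}
For every bounded adapted functional $f$ and every $n\ge1$,
\[
\bE\Big[\sum_{\ell\le n}f^\ell_{q_*}-nf^{n+1}_{\tau_{n+1}}\,\Big|\,R^n,y^1,\dots,y^n\Big]=\sum_{\ell\le n}J_\ell(f).
\]
\end{lem}

\begin{proof}
Put $\phi_\ell(r)=f^\ell_r-f^\ell_{r\wedge\tau_\ell}=f^\ell_{r\vee\tau_\ell}-f^\ell_{\tau_\ell}$, so that $J_\ell(f)=\phi_\ell(q_*)-\int\phi_\ell\,d\zeta$. We first check that
\begin{equation}\label{eq:tele}
\sum_{\ell\le n}\phi_\ell(R_{\ell k})=
\begin{cases}
f^k_{q_*},& k\le n,\\
f^{n+1}_{\tau_{n+1}},& k=n+1.
\end{cases}
\end{equation}
Fix $k$, and let $\rho_0=0$ and $\rho_\ell=\max_{j\le\ell}R_{jk}$. With $r=R_{\ell k}$, ultrametricity gives $r\wedge R_{j\ell}=r\wedge R_{jk}$ for every $j$. Taking the maximum over $j<\ell$, we get $r\wedge\tau_\ell=r\wedge\rho_{\ell-1}$. Since $f^\ell=f^k$ on $[0,r]$ by (b),
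\[
\phi_\ell(r)=f^k_r-f^k_{r\wedge\rho_{\ell-1}}=f^k_{\rho_\ell}-f^k_{\rho_{\ell-1}}.
\]
The sum over $\ell\le n$ telescopes to $f^k_{\rho_n}$, which proves \eqref{eq:tele}.

For $\ell\le n$, the function $\phi_\ell$ is determined by $R^n$ and $y^\ell$. By (a) and the Ghirlanda--Guerra identities \eqref{eq:GG},
\[
n\,\bE\big[\phi_\ell(R_{\ell,n+1})\,\big|\,R^n,y^1,\dots,y^n\big]
=\int\phi_\ell\,d\zeta+\sum_{k\le n,\,k\ne\ell}\phi_\ell(R_{\ell k})
=\sum_{k\le n}\phi_\ell(R_{\ell k})-J_\ell(f).
\]
Sum over $\ell\le n$ and apply \eqref{eq:tele} on both sides.
\end{proof}

\subsection{A uniqueness lemma}

For $n\ge1$ and $\lambda\in[0,1]$, let $P_{n,\lambda}$ be a probability measure on the space of values of $(R^n,y^1,\dots,y^n)$. Let $T_{n,\lambda}$ be a measurable function of $(R^{n+1},y^1,\dots,y^{n+1})$. We consider the equations
\begin{equation}\label{eq:system}
\frac{d}{d\lambda}P_{n,\lambda}(F)=P_{n+1,\lambda}(F\,T_{n,\lambda}),
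\end{equation}
for all $n$ and all bounded measurable $F=F(R^n,y^1,\dots,y^n)$.

\begin{lem}\label{lem:unique}
Suppose that $|T_{n,\lambda}|\le Cn$ for a constant $C>0$. If two families of probability measures $P$ and $Q$ solve \eqref{eq:system} and agree at $\lambda=0$, then they agree for all $\lambda\in[0,1]$.
\end{lem}

\begin{proof}
Suppose that they agree at $\lambda_0$. Then, for $\lambda\ge\lambda_0$, all $n$, all $|F|\le1$ and all $k\ge0$,
\[
|P_{n,\lambda}(F)-Q_{n,\lambda}(F)|\le2\binom{n+k-1}{k}\big(C(\lambda-\lambda_0)\big)^k .
\]
This is clear for $k=0$. To pass from $k$ to $k+1$, integrate \eqref{eq:system} from $\lambda_0$, apply the bound with $n+1$ replicas to $FT_{n,\lambda}/(Cn)$, and use $\frac n{k+1}\binom{n+k}k=\binom{n+k}{k+1}$. The binomial coefficient is a polynomial in $k$, so letting $k\to\infty$ shows that the families agree when $\lambda-\lambda_0\le1/(2C)$. Finitely many such steps cover $[0,1]$.
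\end{proof}

\section{Proofs of the representation formulas}

We use the following standard facts about \eqref{eq:pde}, from \cite[Theorem 4, Lemma 16, Proposition 22]{JT}. The weak solution exists and is unique. It is continuous, $|u_x|\le1$, the derivatives $u_x$ and $u_{xx}$ are bounded and continuous, and It\^o's formula holds for $u$ along It\^o processes with bounded coefficients. In particular, the drift in \eqref{eq:X} is bounded and Lipschitz in space. On $[q_*,1]$ we have $m=1$, and the solution is $\log\cosh x+(\xi'(1)-\xi'(t))/2$. Hence
\begin{equation}\label{eq:terminal}
u(q_*,x)=\log\cosh x+\kappa/2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:paths}}

For $x\in\R^d$, let $U(t,x)=\sum_{i\le d}\big(u(t,x_i)-u(0,h)\big)$. Define two adapted functionals by
\[
A_t(y)=\int_0^t\xi''(r)m(r)|\nabla U(r,y_r)|^2\,dr,\qquad I_t(y)=U(t,y_t)+\tfrac12A_t(y).
\]
By It\^o's formula and \eqref{eq:pde}, $dI^\ell_t=\nabla U(t,y^\ell_t)\cdot dy^\ell_t$.

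For $K\in(0,\infty]$, let $\theta(y)$ be the first time at which $|I_t(y)|=K$, or $q_*$ if there is no such time. The cutoff serves only to make the functionals bounded. For $\lambda\in[0,1]$, set
\begin{equation}\label{eq:NM}
N_t=\lambda I_{t\wedge\theta}-\frac{\lambda^2}2A_{t\wedge\theta},\qquad
M_t=\partial_\lambda N_t=I_{t\wedge\theta}-\lambda A_{t\wedge\theta}.
\end{equation}
These functionals are adapted, and both are bounded by $K+d\,\xi'(1)$.

\medskip
\noindent\emph{Step 1: two families of laws.}
Let $a^\ell_t=\mathbf 1\{t<\theta(y^\ell)\}\nabla U(t,y^\ell_t)$, and work on $[\tau_\ell,q_*]$ conditionally on $\cG_{\ell-1}$. By \eqref{eq:Jint},
\[
\cE_\ell:=\exp J_\ell(N)=\exp\Big(\int_{\tau_\ell}^{q_*}\lambda m\,a^\ell\cdot dy^\ell-\frac12\int_{\tau_\ell}^{q_*}\lambda^2m^2|a^\ell|^2\xi''\,dt\Big).
\]
Since $a^\ell$ is bounded, (c) and Girsanov's theorem show that $\cE_\ell$ is a conditional probability density, under which $y^\ell$ acquires the drift $\lambda\xi''m\,a^\ell$ after time $\tau_\ell$. As
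\[
dM^\ell=a^\ell\cdot\big(dy^\ell-\lambda\xi''m\,a^\ell\,dt\big),
\]
the process $M^\ell$ is a martingale on $[\tau_\ell,q_*]$ under this density. Therefore
\begin{equation}\label{eq:mart}
\bE[\cE_\ell\mid\cG_{\ell-1}]=1,\qquad \bE[\cE_\ell M^\ell_{q_*}\mid\cG_{\ell-1}]=M^\ell_{\tau_\ell}.
\end{equation}
The product $D_n=\cE_1\cdots\cE_n$ is a function of $(R^n,y^1,\dots,y^n)$ with mean one. We may thus define probability measures by
\[
P_{n,\lambda}(F)=\E\,\frac{\big\langle F\exp\sum_{\ell\le n}N^\ell_{q_*}\big\rangle}{\big\langle\exp N^1_{q_*}\big\rangle^n},
\qquad
Q_{n,\lambda}(F)=\bE[FD_n].
\]
The first reweights the replicas, and the second adds a drift to their paths. At $\lambda=0$, both equal $\bE F$.

\medskip
\noindent\emph{Step 2: the families agree when $K<\infty$.}
Put
\[
T_{n,\lambda}=\sum_{\ell\le n}M^\ell_{q_*}-nM^{n+1}_{q_*},
\qquad\text{so that}\qquad |T_{n,\lambda}|\le2\big(K+d\,\xi'(1)\big)n .
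\]
All the integrands and their $\lambda$-derivatives are bounded, so we may differentiate under the expectations. The quotient rule shows that $P$ solves \eqref{eq:system}. For $Q$, the map $J_\ell$ in \eqref{eq:J} is linear, so $\partial_\lambda D_n=D_n\sum_{\ell\le n}J_\ell(M)$. Applying Lemma \ref{lem:GG} to $M$, and then \eqref{eq:mart} with $\ell=n+1$, we find
\[
\frac d{d\lambda}\bE[FD_n]
=\bE\Big[FD_n\Big(\sum_{\ell\le n}M^\ell_{q_*}-nM^{n+1}_{\tau_{n+1}}\Big)\Big]
=\bE[FD_{n+1}T_{n,\lambda}].
\]
Hence $Q$ also solves \eqref{eq:system}, and Lemma \ref{lem:unique} gives $P_{n,1}=Q_{n,1}$.

\medskip
\noindent\emph{Step 3: removing the cutoff.}
At $\lambda=1$ we have $N_t(y)=U(t\wedge\theta,y_{t\wedge\theta})$. For each path, this equals $U(t,y_t)$ for all $t$ once $K$ is large. It is also bounded by $c(1+\|y\|_\infty)$, with $c$ independent of $K$, and $\|y^\ell\|_\infty$ has all exponential moments. We can therefore let $K\to\infty$ by dominated convergence. For $Q_{n,1}$ this is immediate. For $P_{n,1}$, apply it first inside the two brackets, and then to their ratio, which is bounded by $\sup|F|$. So $P_{n,1}=Q_{n,1}$ holds for $K=\infty$ as well.

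Take $K=\infty$. By \eqref{eq:terminal}, $\exp N^\ell_{q_*}$ is a constant multiple of $\prod_{i\le d}\cosh Y^i_{q_*}(\sigma^\ell)$. Thus $P_{n,1}(F)$ is the left side of \eqref{eq:paths}.

By Step 1, under the density $D_n$ the array $R$ keeps its law, and the paths are generated one after another as follows. The $\ell$th path coincides up to time $\tau_\ell$ with an earlier path whose overlap with it is $\tau_\ell$. From then on, each of its coordinates solves \eqref{eq:X} with fresh Brownian increments. Since $x^\ell$ is a nonanticipating function of $y^\ell$, properties (b) and (c) show that $x^1,\dots,x^n$ are generated by the same rule under $\bE$. By uniqueness in law for \eqref{eq:X}, $Q_{n,1}(F)$ is the right side of \eqref{eq:paths}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The two arrays in part (1) are obtained by applying the same kernel $\pi$, independently in each entry, to the endpoints of the paths on the two sides of \eqref{eq:paths}. Their first $n$ replicas therefore have the same law for every $n$. This proves part (1).

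For part (2), fix $d,n\ge1$ and $C_1,\dots,C_n\subset\{1,\dots,d\}$. Given $\mu$, the process $Y^i_{q_*}$ is Gaussian with mean $h$ and covariance $\xi'((\sigma,\sigma'))$. Also $\|\sigma\|^2=q_*$ by \eqref{eq:geom}. In the cavity equations \eqref{eq:cavity} we may thus take $G_i=Y^i_{q_*}+z_i\sqrt\kappa$. Averaging in $z_i$ gives
\[
\E_z\cosh G_i=e^{\kappa/2}\cosh Y^i_{q_*},\qquad \E_z\sinh G_i=e^{\kappa/2}\sinh Y^i_{q_*},
\]
and the factors $e^{\kappa/2}$ cancel in the ratio. Using Theorem \ref{thm:paths} for the second equality, we obtain
\[
\E\prod_{\ell\le n}\prod_{i\in C_\ell}s_i^\ell
=\E\Big\langle\prod_{\ell\le n}\prod_{i\in C_\ell}\tanh Y^i_{q_*}(\sigma^\ell)\Big\rangle'
=\E\Big\langle\prod_{\ell\le n}\prod_{i\in C_\ell}\tanh X^i_{q_*}(\sigma^\ell)\Big\rangle
=\E\prod_{\ell\le n}\prod_{i\in C_\ell}S_i^\ell .
\]
These moments determine the law of a $\pm1$ array. \qed

\appendix
\section{Appendix}

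\subsection{A measurable version of the driving process}\label{app:driving}

The definitions in the introduction presuppose that the fields are measurable in $\sigma$. For completeness, here is a construction. By continuity, \eqref{eq:geom} holds for all points of $\supp\mu$. Given $\mu$, draw an auxiliary i.i.d.\ sequence $(\eta^j)$ from $\mu$; it is almost surely dense in $\supp\mu$. Let $B(\eta^1)$ be a Brownian motion. For $j\ge2$, choose $k<j$ to maximize $(\eta^k,\eta^j)$. Let $B(\eta^j)$ follow $B(\eta^k)$ until time $(\eta^k,\eta^j)$ and then continue with independent increments. By ultrametricity, these paths have covariance \eqref{eq:cov}.

For $\sigma\in\supp\mu$, let $j_k$ be the first index with $(\sigma,\eta^{j_k})\ge q_*-2^{-k}$. The paths $B(\eta^{j_k})$ and $B(\eta^{j_{k+1}})$ agree until time $q_*-2^{-k}$, so their expected uniform distance is $O(2^{-k/2})$. For each $\sigma$, they therefore converge uniformly, almost surely. Let $B(\sigma)$ be the limit where it exists, and zero elsewhere. This process is jointly measurable, and it has covariance \eqref{eq:cov} because $\eta^{j_k}\to\sigma$.

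Since $\sqrt{\xi''}$ is continuous and nondecreasing on $[0,1]$, integration by parts defines $Y(\sigma)$ pathwise from $B(\sigma)$. Picard iteration then defines $X(\sigma)$ pathwise from $Y(\sigma)$. Both maps are measurable and nonanticipating.

\subsection{The Ghirlanda--Guerra identities and the cavity equations}\label{app:cavity}

A random measure $\mu$ satisfies the Ghirlanda--Guerra identities if, under $\E\mu^{\otimes\infty}$, for all $1\le\ell\le n$,
\begin{equation}\label{eq:GG}
\operatorname{Law}\big(R_{\ell,n+1}\mid R^n\big)=\frac1n\Big(\zeta+\sum_{k\le n,\,k\ne\ell}\delta_{R_{\ell k}}\Big).
\end{equation}
By the symmetry among replicas, this is equivalent to the usual formulation with $\ell=1$ and test functions.

Let $\nu$ be the law of a $\pm1$ array $(s_i^\ell)$ that is exchangeable in $i$ and in $\ell$ separately. The Aldous--Hoover representation associates with $\nu$ its asymptotic Gibbs measure $\mu$, a random measure on the unit ball of $L^2([0,1])$. Given replicas $\sigma^\ell$ from $\mu$ and i.i.d.\ uniform points $w_i\in[0,1]$, the spins are independent with means $\sigma^\ell(w_i)$. We say that $\nu$ satisfies the Ghirlanda--Guerra identities if $\mu$ does.

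Given $\mu$, let $g_i$ be independent centered Gaussian processes with covariance $\xi'((\sigma,\sigma'))$. Let $z_i$ be independent standard Gaussian variables, with expectation $\E_z$, and set
\[
G_i(\sigma)=h+g_i(\sigma)+z_i\big(\xi'(1)-\xi'(\|\sigma\|^2)\big)^{1/2}.
\]
Of the cavity equations we need only the case that is also used in \cite{AJ}, namely \cite[Eq.~(1.46)]{PanSpin} (written there with $h=0$). It states that, for all $d,n\ge1$ and $C_1,\dots,C_n\subset\{1,\dots,d\}$,
\begin{equation}\label{eq:cavity}
\E\prod_{\ell\le n}\prod_{i\in C_\ell}s_i^\ell
=\E\,\frac{\prod_{\ell\le n}\big\langle\E_z\prod_{i\in C_\ell}\tanh G_i\prod_{i\le d}\cosh G_i\big\rangle}
{\big\langle\E_z\prod_{i\le d}\cosh G_i\big\rangle^n}.
\end{equation}

\end{document}
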